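# Label Noise Can Make the Bayes Point Machine Inconsistent

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bayes point machine replaces the vote of a posterior over kernel classifiers by the posterior's centre of mass. For log-concave posteriors this is known to cost at most a constant factor in error. We show that no such guarantee holds for the exact centre of mass under the label-flipping likelihood, however small the noise rate and even when that rate is known. We construct a universal kernel and a target, approximable by kernel classifiers but not itself one, for which the Bayes classification strategy is consistent while the centre of mass almost surely ends up disagreeing with the target on at least 99% of the inputs. For linear targets with margin $\gamma$ in $d$ dimensions, we show that the worst-case excess error of the centre of mass after $m$ examples has order $d^2\ln(1/\gamma)/m$, provided that $\gamma\le d^{-Cd}$ and $Cd^2\ln(1/\gamma)\le m\le1/\gamma$. The constants depend only on the noise rate. In the same range the Bayes strategy achieves $O(d\ln(1/\gamma)/m)$. Finally, a polynomial gap between the two excess errors can remain even when the target is drawn from the prior.

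## 1. Introduction

A Bayesian classifies a test point by letting all hypotheses vote with their posterior weights. Since this vote is expensive, Herbrich, Graepel and Campbell (2001), building on Watkin (1993) and Ruján (1997), proposed to use a single kernel classifier instead. They call an algorithm that aims at the centre of mass of the posterior a *Bayes point machine*. Their framework starts from a likelihood in which each label is flipped with a fixed probability (their equation (4)). Their optimality theorem, however, concerns noiseless labels and spherical inputs. The flipping likelihood is also used by Opper and Winther (2000), Minka (2001) and Graepel and Herbrich (2001).

The restriction to spherical inputs has since been removed. A halfspace containing the mean of a log-concave distribution has mass at least $1/e$ (Grünbaum, 1960; Caplin and Nalebuff, 1991). For log-concave posteriors, the average error of the centre of mass is therefore at most $e-1$ times that of the Bayes strategy (see Gilad-Bachrach, Navot and Tishby, 2004). Bernstein, Farhang and Yue (2021) showed that, for such posteriors and every data distribution, its error is at most $e$ times that of a random draw from the posterior. To our knowledge these are the strongest comparisons that hold for arbitrary inputs. The flipping likelihood is not log-concave, but one might expect it to cost only a larger constant.

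In this paper we show that the restriction to noiseless labels cannot be removed in the same way. Our main result is an example in which the posterior is consistent and its centre of mass is eventually wrong on nearly all inputs. We then examine two assumptions that limit the damage. If the target is linear in $d$ dimensions, the margin bound for the centre of mass exceeds that for the Bayes strategy by a factor of order $d$, and this factor is necessary for very small margins. If the target is drawn from the prior, the loss is at most a square root, up to a logarithm, but no constant factor suffices. All three results concern the exact centre of mass under the flipping likelihood. They do not concern the soft-boundary variant of Herbrich et al. (2001), which is covered by the log-concave theory.

Inconsistency of Bayesian procedures has a long history (Diaconis and Freedman, 1986). The closest example for classification is due to Grünwald and Langford (2007), who use a flipping likelihood that is misspecified. There the posterior itself goes wrong. Here the noise model is correct, the posterior is consistent, and only the averaging of weight vectors fails. Long and Servedio (2010) showed that label noise defeats boosting with convex potentials. The flipping likelihood counts errors and uses no convex potential, so their mechanism does not apply.

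Section 2 fixes the model and proves consistency of the vote. Section 3 presents the counterexample, and Section 4 treats linear and random targets. Section 5 lists what remains open. The longer proofs are in the appendix.

We write $\mathbf P$ and $\mathbf E$ for probability and expectation, with the subscript $\mathsf W$ for the prior. We put $y_\pm=\max(\pm y,0)$ and $\operatorname{sign}(0)=-1$. The expectation of $g$ restricted to a set $U$ is written $\mathbf E[g;U]$.

## 2. Bayesian Classification under Label Noise

Inputs are drawn iid from $\mathbf P_{\mathsf X}$ and labelled by a measurable target $h^*:\mathcal X\to\{-1,+1\}$. Each label is then flipped independently with probability $\eta\in(0,1/2)$. Throughout,

$$\beta:=\ln\frac{1-\eta}{\eta},\qquad \kappa:=\beta(1-2\eta),\qquad \rho:=2\sqrt{\eta(1-\eta)}<1 .$$

**Definition 1 (Clean Error)** *The clean error of a classifier $h$ is $D[h]:=\mathbf P_{\mathsf X}(h\ne h^*)$.*

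The generalisation error is $R[h]=\eta+(1-2\eta)D[h]$, so the clean error is proportional to the excess error. We write $R_{\rm emp}[h]$ for the training error on the $m$ noisy examples.

### 2.1 The Posterior and Its Classifiers

Let $\phi=(\phi_i)$ be a nowhere vanishing feature map with kernel $k(x,x')=\sum_i\phi_i(x)\phi_i(x')$. We assume that there are finitely many features or that $\sum_i\sup|\phi_i|<\infty$. A weight vector $\mathbf w$ defines

$$F_{\mathbf w}:=\sum_i w_i\phi_i,\qquad h_{\mathbf w}:=\operatorname{sign}F_{\mathbf w},\qquad D(\mathbf w):=D[h_{\mathbf w}].$$

Under the prior the $w_i$ are independent standard Gaussians. In finite dimension this induces the uniform prior on directions. The posterior has density proportional to

$$L(\mathbf w):=\exp\left(-\beta mR_{\rm emp}[h_{\mathbf w}]\right)$$

with respect to the prior. We shall also use the likelihood ratio $\Lambda:=L\exp(\beta mR_{\rm emp}[h^*])$.

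**Definition 2 (Posterior Classifiers)** *The* Gibbs error *$G$ is the posterior mean of $D(\mathbf w)$. The* Bayes classification strategy *$h_{\rm Bayes}$ is the posterior majority vote. A* Bayes point *$h_{\rm bp}$ is a kernel classifier whose expected disagreement with a posterior draw is within $1/m$ of the infimum. The* centre of mass classifier *is*

$$h_{\rm cm}(x):=\operatorname{sign}\mathbf E_{\mathsf W}[F_{\mathbf w}(x)L(\mathbf w)].$$

This is the classifier of Herbrich et al. (2001), who integrate over the unit sphere in the span of the mapped training points. Indeed, $L$ depends only on the direction of the component of $\mathbf w$ in that span. The length of this component contributes a positive constant, and the orthogonal component has mean zero.

Markov's inequality and the triangle inequality give

$$D[h_{\rm Bayes}]\le 2G,\qquad D[h_{\rm bp}]\le 2G+\frac1m+\inf_{\mathbf w\in\ell_2}D(\mathbf w). \tag{1}$$

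### 2.2 Consistency of the Bayes Classification Strategy

A kernel with continuous features on a compact metric space is *universal* if the features span a dense subspace of $C(\mathcal X)$ (Steinwart, 2001). With such a kernel, suitably regularised soft-margin support vector machines are consistent for every distribution (Steinwart, 2005). The testing argument of Schwartz (1965) gives a corresponding statement for our posterior.

**Theorem 3 (Consistency of the Vote)** *Suppose that the kernel is universal and $\sum_i\sup|\phi_i|<\infty$. Then for every $\mathbf P_{\mathsf X}$, every $h^*$ and every $\eta\in(0,1/2)$, the errors $G$, $D[h_{\rm Bayes}]$ and $D[h_{\rm bp}]$ tend to zero almost surely.*

**Proof** Fix $\varepsilon>0$ and choose a continuous $g$ with $\mathbf P_{\mathsf X}(h^*g<1)<\varepsilon$. Some finite combination of features is uniformly within $1/3$ of $g$. Cut the series for $F_{\mathbf w}$ sufficiently far out. With positive prior probability its head is within $1/3$ of this combination and, independently, its tail is uniformly smaller than $1/3$. Hence $\mathbf P_{\mathsf W}(D<\varepsilon)>0$, and the infimum in (1) is zero.

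Let $T_m$ be the event $R_{\rm emp}[h^*]\le\eta+(1-2\eta)\varepsilon/2$. Almost surely it holds for all large $m$. For fixed $\mathbf w$, the expectation of $\Lambda(\mathbf w)\mathbf I_{T_m}$ over the sample equals the probability of $T_m$ when $h_{\mathbf w}$ is the target. If $D(\mathbf w)>\varepsilon$, Hoeffding's inequality bounds this by $e^{-2cm}$, where $c=(1-2\eta)^2\varepsilon^2/4$. By Markov's inequality and the Borel–Cantelli lemma, almost surely $\mathbf E_{\mathsf W}[\Lambda;D>\varepsilon]\le e^{-cm}$ for all large $m$.

On the other hand, apply Jensen's inequality to the prior conditioned on $D<c/(2\kappa)$. The strong law of large numbers then gives $\liminf m^{-1}\ln\mathbf E_{\mathsf W}[\Lambda]\ge-c/2$. Thus the posterior mass of $\{D>\varepsilon\}$ tends to zero, and (1) completes the proof. ■

## 3. The Centre of Mass in Kernel Space

A vote depends only on the signs of the real-valued outputs, whereas the centre of mass also depends on their sizes. We shall make the posterior prefer functions that are barely positive on most of the positive class and far more negative on a small part of it. The data will not locate this small part sharply enough, and averaging will spread it over the whole class.

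### 3.1 A Universal Kernel

Let $\Omega=\{0,1\}^{\mathbb N}$ carry the fair coin measure. The Haar function of level $0$ is the constant $1$. For $s\ge1$ there is one Haar function of level $s$ for each word $v$ of length $s-1$. It equals $+1$ on the cylinder $v0$, equals $-1$ on $v1$, and vanishes elsewhere. We write $|\chi|$ for the level of a Haar function $\chi$.

Take the compact space $\mathcal X=\Omega\times\{1,2,\ldots,\infty\}$ and put

$$a_r:=\exp(-2^{20r}),\qquad \theta_i:=\exp(-2^i),\qquad\theta_\infty:=0 .$$

There is one weight $w_\chi$ for each Haar function, and one weight $w_{i,\chi}$ for each finite $i$ and each Haar function. With

$$f:=\sum_\chi a_{|\chi|}w_\chi\chi,\qquad \bar f:=\int_\Omega f,\qquad u_i:=\sum_\chi a_{i+|\chi|}w_{i,\chi}\chi,$$

the features are defined by

$$F_{\mathbf w}(\omega,\infty):=f(\omega),\qquad F_{\mathbf w}(\omega,i):=f(\omega)+\theta_i\bar f+u_i(\omega)\quad(i<\infty). \tag{2}$$

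They are continuous and have summable supremum norms.

The kernel is universal. The features belonging to the $w_{i,\chi}$ span a dense subspace of the continuous functions that vanish on $\Omega\times\{\infty\}$. Modulo such functions, the remaining features are non-zero multiples of the Haar functions of $\omega$, which span a dense subspace of $C(\Omega)$.

We may also regard $\mathcal X$ as a closed subset of the Cantor set in $[0,1]$. Extend each feature continuously without increasing its norm. Then add features with summable norms that vanish on $\mathcal X$ and densely span all continuous functions vanishing there. This gives a universal kernel on $[0,1]$ and changes nothing on $\mathcal X$.

### 3.2 Inconsistency

Fix $p\in(0,1/2]$. Under $\mathbf P_{\mathsf X}$, let $\omega$ be uniform and, independently, let the second coordinate equal $\infty$ with probability $1-p$ and $i$ with probability $p/(i(i+1))$. Let $h^*=+1$ on $\Omega\times\{\infty\}$ and $h^*=-1$ elsewhere.

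**Theorem 4 (Inconsistency of the Centre of Mass)** *For the universal kernel (2), the problem just described and every $\eta\in(0,1/2)$, the following hold almost surely.*

1. *The errors $G$, $D[h_{\rm Bayes}]$ and $D[h_{\rm bp}]$ tend to zero.*
2. *For all sufficiently large $m$, the centre of mass misclassifies every point of the positive class. In particular, $D[h_{\rm cm}]\ge1-p$.*

The first assertion follows from Theorem 3. The second is proved in Appendix A.1. For $p=\eta=0.01$, the Bayes strategy approaches the optimal generalisation error of 1%, while that of the centre of mass eventually exceeds 98%.

The proof compares two scales. Moving the negative part of $f$ to another location changes its likelihood by a factor of at most $\exp(2m^{0.6})$. The negative examples, however, force the positive part of $f$ to be smaller than its negative part by a factor of order $\exp(m^{0.7})$. At every location, therefore, the rare negative outputs outweigh the common positive ones.

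## 4. How Large Can the Loss Be under Stronger Assumptions?

The target in Theorem 4 is a limit of kernel classifiers but, by continuity, is not itself one. We now consider two settings in which the target belongs to the model.

### 4.1 Linear Targets in Finite Dimension

A problem in $\mathbb R^d$ has *margin* $\gamma$ if some unit vector $\mathbf w^*$ satisfies $h^*(\mathbf x)\langle\mathbf x,\mathbf w^*\rangle\ge\gamma\|\mathbf x\|>0$ almost surely.

**Theorem 5 (Quadratic Dependence on the Dimension)** *For every $\eta\in(0,1/2)$ there are constants $c,C>0$ such that the following hold for the linear kernel, $d\ge3$, $m\ge2$ and $0<\gamma\le1/2$.*

1. *For every problem with margin $\gamma$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$G\le\varepsilon,\quad D[h_{\rm Bayes}]\le2\varepsilon,\quad D[h_{\rm cm}]\le d\varepsilon,\qquad\text{where }\ \varepsilon:=C\,\frac{d\ln(m/\gamma)+\ln(1/\delta)}{m}.$$
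2. *If $\gamma\le d^{-Cd}$ and $m\ge Cd^2\ln(1/\gamma)$, there is a problem with margin $\gamma$ for which, with probability at least $1-1/d$,*
$$D[h_{\rm cm}]\ge c\,\frac{d^2\ln(1/\gamma)}{m}\qquad\text{and}\qquad D[h_{\rm cm}]\ge(d-2)\,G .$$

The proof is in Appendix A.2. If in addition $m\le1/\gamma$, the two bounds on $D[h_{\rm cm}]$ match up to a constant. For $m$ of order $d^2\ln(1/\gamma)$, the centre of mass can thus have constant clean error while the Bayes strategy has clean error $O(1/d)$.

### 4.2 Targets Drawn from the Prior

Herbrich et al. (2001) assess algorithms by averaging over the sample and over a target drawn from the prior. Let $\overline D_{\rm cm}$ and $\overline D_{\rm Bayes}$ denote the clean errors averaged in this way.

**Theorem 6 (Average Error)** *Let $\eta\in(0,1/2)$.*

1. *For every feature map as in Section 2.1, every $\mathbf P_{\mathsf X}$ and every $m$, writing $\varepsilon=\overline D_{\rm Bayes}$,*
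$$\overline D_{\rm cm}\le\varepsilon+2\sqrt\varepsilon\,\bigl(2\ln(2/\varepsilon)\bigr)^{1/4}.$$
2. *There is $c=c(\eta)>0$ such that, for every sufficiently large $m$, some distribution on two points of $\mathbb R^2$ gives, with the linear kernel,*
$$0<\overline D_{\rm Bayes}\le e^{-cm}\qquad\text{and}\qquad\overline D_{\rm cm}\ge\overline D_{\rm Bayes}^{\,1-c}.$$

The proof is in Appendix A.3. By the first part, a failure as complete as that in Theorem 4 requires a target that is atypical for the prior. By the second, the factor $e-1$ of the noiseless theory cannot be replaced by any finite function of the noise rate and the dimension.

## 5. Discussion and Conclusion

Under the flipping likelihood, the Bayes point and the centre of mass can behave in opposite ways. In Theorem 4 a single kernel classifier does imitate the vote, but the centre of mass does not find it. The failure belongs to the exact mean. An average of $J$ posterior draws errs only where one of the draws errs, so its expected clean error is at most $JG$. For fixed $J$ this tends to zero. In our example, a crude Monte Carlo estimate is therefore eventually far better than the quantity it estimates.

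Several questions remain. Our kernel was built for the purpose, and we do not know whether the radial basis function kernel admits such an example. Nor do we know whether inconsistency is possible for a target of finite norm in an infinite-dimensional feature space. Theorem 5 is shown to be tight only for very small margins, and Theorem 6 does not determine the best exponent.

## Appendix A. Proofs

We use two standard inequalities (Vapnik and Chervonenkis, 1971; Anthony and Shawe-Taylor, 1993). For a class of events of VC dimension at most $d$, with probabilities $P$ and empirical frequencies $\hat P$ on $m$ examples,

$$\mathbf P\bigl(\sup|P-\hat P|>\varepsilon\bigr)\le4(2m+1)^de^{-m\varepsilon^2/8}, \tag{3}$$

$$\mathbf P\bigl(\sup\,(P-\hat P)/\sqrt P>\varepsilon\bigr)\le4(2m+1)^de^{-m\varepsilon^2/4}. \tag{4}$$

Both apply to the error events of linear classifiers in $\mathbb R^d$.

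### A.1 Proof of Theorem 4

Constants in this subsection may depend on $p$ and $\eta$, and $m$ is sufficiently large. Define integers $S$ and $j$ by

$$2^S<m^{0.1}\le2^{S+1},\qquad m^{0.7}\le2^j<2m^{0.7},$$

and put $n:=2^S$, $\theta:=\theta_j$ and $\Delta:=m^{0.6}$.

Give $w_\chi$ the *rank* $|\chi|$ and $w_{i,\chi}$ the rank $i+|\chi|$. Until the last step we retain only the weights of rank at most $S$, and all symbols refer to this truncated model. It has $N<2n$ weights. The function $f$ ranges over all functions that are constant on the $n$ cylinders of length $S$, which we call *blocks*. Moreover, $u_i=0$ for $i>S$, and in particular for $i=j$.

Apply (3) with dimension $N$ and $\varepsilon=\Delta/(\beta m)$. The failure probabilities are summable in $m$. Hence, almost surely, for all large $m$ and all $\mathbf w,\mathbf w'\in\mathbb R^N$,

$$L(\mathbf w)\le L(\mathbf w')\exp\bigl(2\Delta-\kappa m\,(D(\mathbf w)-D(\mathbf w'))\bigr). \tag{5}$$

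We fix a sample satisfying (5) and define

$$M_\pm:=\max f_\pm,\qquad M:=\max(M_+,M_-),\qquad I:=\mathbf E_{\mathsf W}[ML].$$

The next two lemmas show that functions with $M_+>\theta M_-$ contribute very little to $I$.

**Lemma 7 (Dominant Positive Part)** $\mathbf E_{\mathsf W}[ML;\,M_+>nM_-]\le\theta I$.

**Proof** If $M_+>nM_-$, then $\bar f\ge M_+/n-M_->0$. For each $\omega$, either $f(\omega)\le0$ and $(\omega,\infty)$ is misclassified, or $f(\omega)>0$ and every $(\omega,i)$ with $S<i<\infty$ is misclassified. Since $1-p\ge p$, this gives

$$D(\mathbf w)\ge p/(S+1). \tag{6}$$

We compare with a set of better classifiers. Let $s:=\lfloor S/4\rfloor$ and $\sigma:=\theta/(4n)$. Define $\mathbf w^\circ$ by setting all $u_i=0$ and taking $f=-a_s$ on one cylinder of length $s$ and $f=a_s\sigma$ elsewhere. Its coordinates lie in $[-1,1]$, because $|f|\le a_s$ and only levels up to $s$ occur. For $i\le j$,

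$$F_{\mathbf w^\circ}(\omega,i)\le a_s\bigl(\sigma+\theta_i(\sigma-1/n)\bigr)\le a_s(2\sigma-\theta/n)=-2a_s\sigma .$$

Let $U$ be the cube with centre $\mathbf w^\circ$ and half-side $b:=a_s\sigma/8$. Since $\sum_ra_r<1$, each output on $U$ is within $3b$ of the output of $\mathbf w^\circ$. On $U$ we therefore have $M\ge a_s/2$ and

$$D(\mathbf w)\le2^{-s}+p/(j+1). \tag{7}$$

The prior mass of $U$ is at least $(b/10)^N$. As $\ln(1/a_s)\le m^{0.5}$ and $\ln(1/\theta)<2m^{0.7}$, it follows that $\mathbf E_{\mathsf W}[M;U]\ge\exp(-O(m^{0.8}))$. Also $\mathbf E_{\mathsf W}[M]\le N$.

The bound (6) exceeds the bound (7) by at least $c/\ln m$. Thus (5) yields

$$\mathbf E_{\mathsf W}[ML;\,M_+>nM_-]\le\exp\bigl(O(m^{0.8})-c\kappa m/\ln m\bigr)\,\mathbf E_{\mathsf W}[ML;U]\le\theta I .\qquad■$$

**Lemma 8 (Comparable Parts)** $\mathbf E_{\mathsf W}[ML;\,\theta M_-<M_+\le nM_-]\le\theta I$.

**Proof** Let $\tau:=\theta/(3n^2)$ and $\psi(y):=\tau y_+-y_-$. Let $T:\mathbb R^N\to\mathbb R^N$ replace $f$ by $\psi\circ f$ and leave all $u_i$ unchanged.

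*The map reduces the error.* It preserves the sign of $f$, and hence all predictions on the positive class. Since $\psi\circ f\le f$, it does not increase any output in (2), so it creates no error on the negative class.

Now suppose that $\theta M_-<M_+\le nM_-$, and let $\omega$ lie in a block on which $f=M_+$. Then

$$F_{\mathbf w}(\omega,j)\ge M_+-\theta M_->0,$$

whereas

$$F_{T\mathbf w}(\omega,j)\le\tau M_++\theta(\tau M_+-M_-/n)\le(2\tau n-\theta/n)M_-<0 .$$

Consequently

$$D(\mathbf w)-D(T\mathbf w)\ge\frac{p}{nj(j+1)},\qquad M(T\mathbf w)\ge M_-(\mathbf w)\ge\frac{M(\mathbf w)}n. \tag{8}$$

*The map loses little prior mass.* If $f$ is described by its $n$ block values, $T$ acts on each of them by $\psi$. It is therefore a piecewise linear bijection with Jacobian at least $\tau^n$.

Next we show that $\|T\mathbf w\|_\infty\le2\|\mathbf w\|_\infty$. On the support of a Haar function $\chi$ of level $r\ge1$, the function $f$ is within $\|\mathbf w\|_\infty\sum_{l\ge r}a_l\le2a_r\|\mathbf w\|_\infty$ of a constant. The same holds for $\psi\circ f$, since $\psi$ is 1-Lipschitz. The number $a_r(T\mathbf w)_\chi$ is the average of $(\psi\circ f)\chi$ over this support, and constants contribute nothing to it. This gives the bound for $r\ge1$. For level $0$, use $|\psi\circ f|\le|f|\le2a_0\|\mathbf w\|_\infty$.

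It follows that $\mathbf w':=T\mathbf w/(2\sqrt N)$ satisfies $\|\mathbf w'\|_2\le\|\mathbf w\|_2$. The Gaussian density at $\mathbf w'$ is thus at least that at $\mathbf w$, and the rescaling changes no prediction. Changing variables from $\mathbf w$ to $\mathbf w'$ and using (5) and (8), we bound the expectation in the lemma by

$$n\,(2\sqrt N)^{N+1}\,\tau^{-n}\exp\Bigl(2\Delta-\frac{\kappa pm}{nj(j+1)}\Bigr)I\le\exp\Bigl(O(m^{0.8})-\frac{cm^{0.9}}{\ln^2m}\Bigr)I\le\theta I .\qquad■$$

**Spreading the negative part.** On the set not covered by the lemmas, $M_+\le\theta M$. Hence

$$\mathbf E_{\mathsf W}[M_+L]\le3\theta I,\qquad\mathbf E_{\mathsf W}[M_-L]\ge(1-3\theta)I. \tag{9}$$

For $v\in\{0,1\}^S$, let $\omega\oplus v$ be obtained by adding $v$ modulo two to the first $S$ digits of $\omega$. This operation permutes the Haar functions of each level up to sign. There is therefore a signed permutation of coordinates $\mathbf w\mapsto\mathbf w^v$ with $F_{\mathbf w^v}(\omega,i)=F_{\mathbf w}(\omega\oplus v,i)$. It preserves the prior and $D$, so (5) gives $L(\mathbf w^v)\ge e^{-2\Delta}L(\mathbf w)$.

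As $v$ varies, $\omega\oplus v$ visits every block. Thus, for every $\omega$,

$$\mathbf E_{\mathsf W}[f_-(\omega)L]=\frac1n\sum_v\mathbf E_{\mathsf W}[f_-(\omega\oplus v)L(\mathbf w^v)]\ge\frac{e^{-2\Delta}}n\,\mathbf E_{\mathsf W}[M_-L].$$

We have $\theta\le\exp(-m^{0.7})=o(e^{-2\Delta}/n)$ and $I\ge e^{-\beta m}\mathbf E_{\mathsf W}|\bar f|\ge e^{-\beta m}/4$. Together with (9), this gives

$$\mathbf E_{\mathsf W}[f(\omega)L]\le\Bigl(3\theta-\frac{(1-3\theta)e^{-2\Delta}}n\Bigr)I\le-\theta I\le-e^{-(\beta+1)m}. \tag{10}$$

**Removing the truncation.** Let $F^{\rm full}$ and $L^{\rm full}$ refer to the full model. At each input, at most two features of each rank are non-zero. Hence $F^{\rm full}(x)-F(x)$ is a centred Gaussian with standard deviation at most $2a_{S+1}\le2e^{-m^2}$, independent of the retained weights. The standard deviation of $F(x)$ is at least $a_0=1/e$.

The signs of $F^{\rm full}(x)$ and $F(x)$ therefore differ with prior probability at most $\pi^{-1}\arctan(2e^{1-m^2})\le2e^{-m^2}$. It follows that $\mathbf P_{\mathsf W}(L^{\rm full}\ne L)\le2me^{-m^2}$.

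By independence, $\mathbf E_{\mathsf W}[F^{\rm full}(x)L]=\mathbf E_{\mathsf W}[F(x)L]$. Both likelihoods lie in $[0,1]$, so the Cauchy–Schwarz inequality gives

$$\bigl|\mathbf E_{\mathsf W}[F^{\rm full}(x)L^{\rm full}]-\mathbf E_{\mathsf W}[F(x)L]\bigr|\le\sqrt{2m\,k(x,x)}\;e^{-m^2/2}.$$

This is smaller than $e^{-(\beta+1)m}$, uniformly in $x$. By (10), $h_{\rm cm}(\omega,\infty)=-1$ for every $\omega$. ■

### A.2 Proof of Theorem 5

**Upper bound.** Here we use the uniform prior on the unit sphere. Let

$$B:=\{\mathbf w:\|\mathbf w-\mathbf w^*\|\le\gamma/2\},\qquad A:=\{\mathbf w:D(\mathbf w)>\varepsilon/2\},\qquad u:=(\gamma/5)^{d+1}/m .$$

The sphere is covered by at most $(5/\gamma)^d$ caps congruent to $B$, so $\mathbf P_{\mathsf W}(B)\ge(\gamma/5)^d$. Every vector in $B$ has margin $\gamma/2$, and hence $\Lambda=1$ on $B$.

By (4), except with probability $4(2m+1)^de^{-m\varepsilon/32}$, every vector in $A$ disagrees with $h^*$ on at least $m\varepsilon/4$ training inputs. Given the inputs, there are at most $(m+1)^d$ sign patterns. For a pattern with $l$ disagreements, $\sqrt\Lambda$ has expectation $\rho^l$ over the noise. So $\Lambda\le u$ throughout $A$, except with additional probability $(m+1)^d\rho^{m\varepsilon/4}u^{-1/2}$. For large $C$ the two failure probabilities sum to at most $\delta$.

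The posterior mass of $A$ is then at most $u/\mathbf P_{\mathsf W}(B)\le1/m$. Hence $G\le\varepsilon$, and (1) bounds the error of the Bayes strategy.

Write $\mathbf E_{\mathsf W}[\mathbf w\Lambda]=\mathbf v_0+\mathbf v_1$, where $\mathbf v_0$ is the contribution of $A\cup B$. For almost every $\mathbf x$,

$$h^*(\mathbf x)\langle\mathbf x,\mathbf v_0\rangle\ge\|\mathbf x\|\bigl(\gamma\mathbf P_{\mathsf W}(B)/2-u\bigr)>0 .$$

In finite dimension, the mean of a distribution lies in the convex hull of any set that carries it. Thus $\mathbf v_1$ lies in the convex cone generated by vectors of clean error at most $\varepsilon/2$. By Carathéodory's theorem it is a non-negative combination of at most $d$ of them. The sum $\mathbf v_0+\mathbf v_1$ can err only where one of these vectors errs, so $D[h_{\rm cm}]\le d\varepsilon$.

**Lower bound.** Put

$$n:=d-1,\quad\ell:=\tfrac1{16}\ln(1/\gamma),\quad\tau:=e^{-\ell},\quad t:=\tau^8=\sqrt\gamma,\quad K:=4n\ell,\quad q:=\frac K{\kappa m}.$$

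For large $C$ we have $(2n+4)q\le1$, and $\ell/(d\ln d)$ exceeds any prescribed constant. Let $\mathbf e_0,\ldots,\mathbf e_n$ be the standard basis. We use the following inputs, all with target label $+1$.

| Input | Probability |
|---|---|
| $\mathbf e_i$, for $1\le i\le n$ | $q$ each |
| $\tau\mathbf e_0-\mathbf e_i$, for $1\le i\le n$ | $q$ each |
| $t\mathbf e_0-\sum_{i=1}^n\mathbf e_i$ | $2q$ |
| $\mathbf e_0$ | the remainder, at least $2q$ |

After normalisation, the vector $(1,t/(2n),\ldots,t/(2n))$ has margin at least $t/(4n)\ge\gamma$.

Define the *cost* of an input as $\beta$ times the sum of its observed labels. Then $-\ln\Lambda(\mathbf w)$ is the total cost of the inputs that $\mathbf w$ misclassifies. An input of probability $rq$ has expected cost $rK$. Bernstein's inequality and a union bound show that, except with probability $O(d)\exp(-c'\ell/n)\le1/d$, where $c'=c'(\eta)>0$,

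- every input of probability $q$ has cost within $\ell/4$ of $K$, and
- every input of probability $rq$ has cost at least $7rK/8$.

Assume both, and use the Gaussian prior. Let $V_0$ be the set of vectors with no mistakes, let $V_i$ be the set of those that misclassify only $\mathbf e_i$ ($1\le i\le n$), and let $V'$ be the rest.

No vector misclassifies only $\tau\mathbf e_0-\mathbf e_i$, because the other constraints imply $w_i<tw_0<\tau w_0$. Hence $D=rq$ with $r\ge2$ on $V'$. There we have $\Lambda\le\tau^{7nr/2}$, and so

$$\Lambda\le\tau^{7n},\qquad D\Lambda\le2q\tau^{7n}\qquad\text{on }V'. \tag{11}$$

On each of $V_1,\ldots,V_n$ we have $\tau^{4n+1/4}\le\Lambda\le\tau^{4n-1/4}$.

Fix $i\ge1$. On $V_i$ we have $w_i\le0$. This set contains the box

$$1<w_0<2,\qquad-2<w_i<-1,\qquad0<w_l<\tau\quad(l\ne0,i),$$

whose prior mass is at least $8^{-d}\tau^{n-1}$.

On $V_l$ with $l\ne0,i$, there are $n-1$ coordinates in $(0,\tau w_0)$, including $w_i$. On $V_0$, there are $n$ coordinates in $(0,tw_0)$. Since $\mathbf E|w_0|^r\le d^d$ for $1\le r\le d$,

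$$\mathbf E_{\mathsf W}[w_i;V_l]\le d^d\tau^n,\qquad\mathbf E_{\mathsf W}[w_i;V_0]\le d^d\tau^{8n}.$$

Adding the contributions of $V_i$, the other $V_l$, $V_0$ and $V'$ gives

$$\mathbf E_{\mathsf W}[w_i\Lambda]\le-8^{-d}\tau^{5n-3/4}+nd^d\tau^{5n-1/4}+d^d\tau^{8n}+\tau^{7n}<0,$$

because $(n+2)(8d)^d\sqrt\tau<1$ for large $C$. The centre of mass thus misclassifies all of $\mathbf e_1,\ldots,\mathbf e_n$, and

$$D[h_{\rm cm}]\ge nq=\frac{n^2\ln(1/\gamma)}{4\kappa m}.$$

Finally, $D\le q$ outside $V'$, and $\mathbf E_{\mathsf W}[\Lambda]\ge8^{-d}\tau^{5n}$. By (11), $G\le q(1+2\cdot8^d\tau^{2n})\le q(1+1/d)$. Hence $(d-2)G\le nq\le D[h_{\rm cm}]$. ■

### A.3 Proof of Theorem 6

**Upper bound.** Let $Z$ be the real-valued output of the random target at the test point $x$, divided by $\sqrt{k(x,x)}$. It is a standard Gaussian. Let $b=h_{\rm Bayes}(x)$, so that $\mathbf P(bZ<0)=\varepsilon$, and let $A$ be the event $h_{\rm cm}(x)\ne b$.

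The event $A$ is determined by the sample and $x$. On $A$, the conditional mean of $bZ$ given these is not positive. Therefore

$$\mathbf E[|Z|;A]\le2\,\mathbf E[|Z|;\,bZ<0].$$

The left side is at least $\mathbf P(A)^2/2$, since the density of $|Z|$ is at most one. The right side is at most $2\varepsilon\sqrt{2\ln(2/\varepsilon)}$, by Jensen's inequality and $\mathbf Ee^{\lambda|Z|}\le2e^{\lambda^2/2}$. The claim follows from $\overline D_{\rm cm}\le\varepsilon+\mathbf P(A)$.

**Lower bound.** Take unit vectors $\mathbf x_1,\mathbf x_2$ at angle $\pi t$, with probabilities $p_1=1/3$ and $p_2=2/3$. Here $t=e^{-\lambda m}$, and $\lambda>0$ is a small constant depending on $\eta$. The target labels $\sigma_1,\sigma_2$ differ with probability $t$.

Let $S_i$ be $\beta$ times the sum of the observed labels at $\mathbf x_i$. Given the target,

$$\mathbf E\,e^{-\sigma_iS_i/2}=\psi_i^m,\qquad\psi_i:=1-p_i(1-\rho). \tag{12}$$

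As $\psi_2<\psi_1$, we may take $\lambda$ so small that $\psi_2^m\le t\psi_1^m$.

Consider the rule that predicts $\hat\sigma=\operatorname{sign}S_2$ at both inputs, except that it predicts $-\hat\sigma$ at $\mathbf x_1$ when $-\hat\sigma S_1>\ln(1/t)$. The Bayes strategy is at least as good on average, so (12) and Markov's inequality give

$$\overline D_{\rm Bayes}\le\psi_2^m+\sqrt t\,\psi_1^m+t\cdot t^{-1/2}\psi_1^m\le3t^{0.5}\psi_1^m. \tag{13}$$

This error is positive, since every sign pattern has positive posterior probability.

The prior integral of $\langle\mathbf w,\mathbf x_1\rangle$ over the cell with signs $(s_1,s_2)$ is proportional to $s_1+s_2\cos\pi t$. The likelihood of that cell is proportional to $\exp((s_1S_1+s_2S_2)/2)$. Summing over the four cells yields

$$h_{\rm cm}(\mathbf x_1)=\operatorname{sign}\bigl(\tanh(S_1/2)+\cos(\pi t)\tanh(S_2/2)\bigr).$$

Condition on $(\sigma_1,\sigma_2)=(+1,-1)$, which has probability $t/2$. Suppose that $S_1\le1.8\lambda m$ and $S_2\le-2\lambda m$. The first term is then at most $1-t^{1.8}$ and the second is at most $-1+O(t^2)$, so the centre of mass errs for large $m$.

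By (12), the condition on $S_2$ fails with probability at most $\psi_2^m/t\le\psi_1^m$. To handle $S_1$, tilt the law of the sample by $e^{-S_1/2}\psi_1^{-m}$. Under the tilted law $\tilde{\mathbf P}$, the variable $S_1$ is a sum of $m$ iid symmetric, non-degenerate steps in $\{-\beta,0,\beta\}$. Their rate function is $O(y^2)$ near $y=0$. For small $\lambda$ and large $m$, Cramér's theorem therefore gives

$$\tilde{\mathbf P}(1.6\lambda m<S_1<1.8\lambda m)\ge t^{0.1}.$$

Undoing the tilt, $\mathbf P(S_1\le1.8\lambda m)\ge t^{-0.7}\psi_1^m$. Consequently

$$\overline D_{\rm cm}\ge\frac t6\,(t^{-0.7}-1)\,\psi_1^m\ge\frac1{12}\,t^{0.3}\psi_1^m. \tag{14}$$

The bounds (13) and (14) both decay exponentially in $m$, the first at a strictly larger rate. The assertion follows for sufficiently small $c>0$. ■
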